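# Resolution, Rank and Pólya

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut-off on the resolution of fields is expected to fix their density of degrees of freedom, even when the cut-off varies in space. We prove a sharp inequality of this kind. Let $V$ be any $N$-dimensional space of fields on $\mathbb R^d$ with finite second moments. Let $\mathcal N(x,\ell)$ count the independent fields in $V$ whose root mean square distance from $x$ is less than $\ell$. In dimension one and in all sufficiently high dimensions, the integral of $\mathcal N(x,\ell)$ over $x$ is at most $N$ times the volume of a ball of radius $\ell$. No translation invariance, locality or regularity is assumed. In high dimensions we also obtain a negative correction term, which shows that equality holds only for fields on a finite set of sharp points. The translation invariant special case is Pólya's inequality for Dirichlet eigenvalues. The threshold dimension is not computed, and the dimensions between one and the threshold remain open.

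## 1 Introduction

Kempf [1] showed that a signal of bandwidth $\omega_{max}$, however wildly it superoscillates, obeys $\Delta T\ge 1/4\omega_{max}$. Since the Nyquist rate is $2\omega_{max}$, this says that an interval of radius $\Delta T$ holds at least one degree of freedom. He proposed that minimum uncertainty and density of degrees of freedom remain tied together when the cut-off varies from place to place. On the line, this programme has been developed through the theory of symmetric operators [2].

In several dimensions that theory is not available. The compressions of the coordinates to a space of fields need not commute, and there need be no sampling lattice. One can still ask whether a space of fields can resolve more volume, per degree of freedom, than a set of sharp points does.

Let us fix the terminology. A *cut-off* will mean any linear space of fields. Its *number of degrees of freedom* is its dimension. It *resolves* a point $x$ to within $\ell$ if it contains a field whose root mean square distance from $x$ is less than $\ell$.

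The question contains a classical one. For fields with wave vectors in a region $\Omega$, the successive squared uncertainties are the Dirichlet eigenvalues of $\Omega$, and the expected bound is Pólya's conjecture. Pólya proved it for tiling domains [3]. It has since been proved for balls [4] and, by Tang and Wang, for bounded simply connected planar domains [5]. For general planar sets, Speciel [6] obtained two thirds of the conjectured eigenvalue bound. The convexity argument of Berezin and Li–Yau [7] applies to arbitrary cut-offs, but loses a factor $(1+2/d)^{d/2}$, which tends to $e$. With a constant magnetic field, Pólya's inequality is false [8].

We will do three things. Firstly, we remove this factor for arbitrary cut-offs in all sufficiently high dimensions. Secondly, we bound the deficit in the inequality from below and determine the case of equality. Thirdly, we deduce bounds for spatially varying cut-offs and for bandlimited fields.

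Several ingredients are borrowed:

- The treatment of some coordinates as parameters follows Laptev and Laptev–Weidl [9].
- The comparison of traces under compression goes back to Berezin [7] and Laptev–Safarov [10].
- Almost analytic extensions are used as by Helffer and Sjöstrand [11].
- Our exchange of two operators by a rotation resembles the cutting and pasting in relative index theory [12].
- The decomposition by transversality comes from bilinear restriction theory [13].

## 2 Examples of cut-offs

Write $\omega_d$ for the volume of the unit ball.

*Sharp points.* Let $V$ be the space of all functions on $N$ points. Then $\mathcal N(x,\ell)$ counts the points within distance $\ell$ of $x$, and its integral is $N\omega_d\ell^d$.

*The line.* Let $d=1$, and let $A$ be the compression of the coordinate $X$ to $V$. Then $\|(X-x)\phi\|\ge\|(A-x)\phi\|$ for $\phi\in V$. So $\mathcal N(x,\ell)$ is at most the number of eigenvalues of $A$ within $\ell$ of $x$, and
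$$\int\mathcal N(x,\ell)\,dx\le 2\ell N. \tag{1}$$

*The lowest Landau level.* Consider the entire functions on the plane with weight $e^{-|z|^2}$. About every point, the successive squared uncertainties are $1,2,3,\dots$, and the density of states is $1/\pi$. The disc whose radius is the $j$-th uncertainty therefore holds exactly $j$ degrees of freedom. In the plane, then, a continuous cut-off can be as efficient as a set of points.

## 3 How much space can $N$ degrees of freedom resolve?

### 3.1 Definitions

Let $X=(X_1,\dots,X_d)$ be strongly commuting self-adjoint operators on a Hilbert space. The main example is multiplication by the coordinates on scalar or vector valued fields, square integrable with respect to an arbitrary measure on $\mathbb R^d$.

Let $V$ be an $N$-dimensional subspace of the domain of $|X|$, with orthogonal projection $P$. Let $\Delta_1(x)^2\le\dots\le\Delta_N(x)^2$ be the eigenvalues on $V$ of the quadratic form $\sum_j\|(X_j-x_j)\phi\|^2$. Put
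$$\mathcal N(x,\ell)=\#\{j:\Delta_j(x)<\ell\}.$$

Define a finite positive measure $\mu$ and a number $\delta_\ell$ by
$$\int e^{ih\cdot p}\,d\mu(p)=\operatorname{tr}\big(Pe^{ih\cdot X}Pe^{-ih\cdot X}\big),\qquad \delta_\ell=\int\min\Big(1,\frac{d\,|p|^2}{\ell^2}\Big)\,d\mu(p).$$
Thus $\mu$ records how far the kernel of $P$ reaches from the diagonal, and $\delta_\ell$ measures how unsharp the cut-off is.

### 3.2 Theorem

**Theorem.** *There are absolute constants $d_0$ and $c>0$ such that, for all $d\ge d_0$, all $V$ as above and all $\ell>0$,*
$$\int_{\mathbb R^d}\mathcal N(x,\ell)\,dx\ \le\ (N-c\,\delta_\ell)\,\omega_d\ell^d. \tag{2}$$
*In particular the integral is at most $N\omega_d\ell^d$, with equality exactly when $V$ is spanned by joint eigenvectors of $X$.*

The last sentence follows from (2) and the first example, because $\delta_\ell=0$ exactly when $P$ commutes with $X$.

### 3.3 Proof

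We begin with an outline. We single out a large but fixed number $m$ of coordinates. The count then becomes that of the negative eigenvalues of a matrix $e^{|Y+x|^2}-K$, integrated over $x\in\mathbb R^m$.

If $K$ commuted with $Y$, this integral would be a trace $\operatorname{tr}\Phi(K)$. Most of the work is to bound the error in that formula:

- Matrix elements of $K$ between nearby points are handled by shrinking the sphere $e^{|x|^2}=s$, one side at a time, against monotone families whose counts can be computed.
- Matrix elements between distant points are removed by a transversality estimate.

For randomly chosen coordinates the error is an arbitrarily small multiple of $\delta_\ell$ when $d$ is large. On the other hand, a convexity argument for $\Phi$ gains a fixed multiple of $\delta_\ell$.

#### Conventions

Until the last step, $Y=(Y_1,\dots,Y_m)$ are commuting Hermitian matrices, $P$ is an orthogonal projection, $Q=1-P$, and $\xi=Y+x$. Matrix elements are taken in a joint eigenbasis $\{e\}$ with eigenvalues $y_e$. We call $y_e-y_{e'}$ the *jump* of $A_{ee'}$. We write
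$$A^h=e^{ih\cdot Y}Ae^{-ih\cdot Y},\qquad \partial_jA=i[Y_j,A],\qquad \mathcal E(A)=\sum_j\|\partial_jA\|_2^2 .$$
Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. The number of negative eigenvalues is $n_-$. The letter $\gamma$, with any decoration, denotes a positive semidefinite matrix independent of $x$. If $a(t)=\int e^{ih\cdot t}d\hat a(h)$, we put $|a|_k=\int(1+|h|)^k\,d|\hat a|$.

No constant depends on the matrices or their size. The symbol $\lesssim$ allows a factor depending on $m$. For a parameter $\Lambda\ge2$, the symbol $\Lambda^C$ also allows such a factor, but **the exponent $C$ never depends on $m$**.

We use four elementary facts.

**(F1)** Let $M(x)=\int e^{ih(w)\cdot x}M_w\,d\nu(w)$, where $\|M_w\|\le1$ and $\nu\ge0$ has mass $A$. By Cauchy–Schwarz, $M(x)^*\gamma M(x)\le\gamma'$ for all $x$, with $\operatorname{tr}\gamma'\le A^2\operatorname{tr}\gamma$. This applies to $M=a(\xi)$ with $A=|a|_0$.

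**(F2)** For Hermitian $A$ and $\epsilon>0$, the decomposition $A=PAP+QA+PAQ$ gives
$$|\langle u,Av\rangle|\le\langle u,\Theta u\rangle+\langle v,\Theta v\rangle,\qquad \Theta=\Theta_\epsilon(A)=\epsilon Q+\epsilon^{-1}(A^2+PA^2P)+|PAP|.$$

**(F3)** $[A,e^{ihY_j}]=-\int_0^h e^{i(h-t)Y_j}\,\partial_jA\,e^{itY_j}\,dt$.

**(F4)** Let $a$ be a real function of one or two variables, with support radius and $C^{10}$ norm at most $\Lambda$, and let $|v|\le2$. Take a smooth cut-off $0\le\chi\le1$ supported in $[-1,1]$ and equal to $1$ near $0$. For $y\ge0$ put
$$\tilde a(x,y)=\chi(100\Lambda y)\sum_{k\le5}\frac{(iy\,v\cdot\nabla)^ka(x)}{k!}.$$
Then $w=(\partial_y-iv\cdot\nabla)\tilde a$ obeys $|w|\le\Lambda^Cy^5$. Moreover, $\operatorname{Im}\tilde a$ differs from $\chi(100\Lambda y)\,y\,v\cdot\nabla a$ by at most $y/8\Lambda$.

#### Monotone families

Call a function $f(t)=t+a(t)$ on $\mathbb R$ *$\Lambda$-monotone* if $a$ is as in (F4) and $f'\ge1/\Lambda$.

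**Lemma 1.** *Let $Y,T,T'$ be Hermitian matrices and let $f$ be $\Lambda$-monotone. Put*
$$I(T)=\int_{\mathbb R}\big[n_-(f(Y+x)-T)-n_-(Y+x)\big]dx.$$
*Then*
$$|I(T)-I(T')|\le\Lambda^C\|T-T'\|_1,\qquad |I(T)-\operatorname{tr}f^{-1}(T)|\le\Lambda^C\|[Y,T]\|_2^2 .$$

*Proof.* For $a=0$ we have $I(T)=\operatorname{tr}T$. In general, use (F4) with $v=1$, and put $z=x+iy$ and $\tilde f(z)=z+\tilde a(x,y)$. The matrix $H(z)=\tilde f(Y+z)-T$ has imaginary part at least $y/2\Lambda$.

The function $\operatorname{tr}\log H(z)-\operatorname{tr}\log(Y+z-T)$ has bounded support in $y>0$. As $y\downarrow0$, its imaginary part tends boundedly, for almost every $x$, to $\pi$ times the difference of the two values of $n_-$. Differentiating its $x$-integral with respect to $y$ gives
$$I(T)=\operatorname{tr}T-\frac1\pi\operatorname{Im}\iint_{y>0}\operatorname{tr}\big(H(z)^{-1}w(Y+z)\big)\,dx\,dy. \tag{3}$$

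We have $H^{-1}=(1-H^{-1}\tilde a)(Y+z-T)^{-1}$. Hence $\int\|H^{-1}u\|^2dx\le\Lambda^Cy^{-3}\|u\|^2$, and likewise for the adjoint. Differentiating (3) with respect to $T$ now gives the first bound.

For the second, expand the trace in (3) in the eigenbasis of $Y$, and shift $x$ by $-y_e$ in the term belonging to $e$. With
$$R=(\tilde f(z)-T)^{-1},\qquad D_e=\tilde f(z+Y-y_e)-\tilde f(z),$$
the integrand becomes
$$w(z)\sum_e\big\langle e,\big(R-RD_eR+RD_e(R^{-1}+D_e)^{-1}D_eR\big)e\big\rangle .$$
The first term, together with $\operatorname{tr}T$, gives $\operatorname{tr}f^{-1}(T)$, by the scalar case of (3).

In the second term, symmetrizing $\sum R_{ee'}R_{e'e}(D_e)_{e'e'}$ produces a second difference of $\tilde f$. So this sum is at most $\Lambda^C\|[Y,R]\|_2^2$ in modulus. The third sum is at most $\Lambda^Cy^{-1}\|[Y,R]\|_2^2$. Finally, $\|[Y,R]\|_2\le\Lambda^Cy^{-2}\|[Y,T]\|_2$ and $|w|\le\Lambda^Cy^5$. ∎

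The next lemma freezes the remaining coordinates.

**Lemma 2.** *Let $g(x)=\prod g_i(x_i)$ be smooth, positive and integrable, vanish at infinity, and satisfy $g\le1$ and $|(\log g_i)''|\le\Lambda$. Let $\phi$ be real, supported in $[1,\Lambda]$, with $C^4$ norm at most $\Lambda$. For Hermitian $K$,*
$$\Big|\int\Big[\operatorname{tr}\phi\big(g(\xi)Kg(\xi)\big)-\operatorname{tr}\phi\big(g(x)^2K\big)\Big]dx\Big|\le\Lambda^C\,\mathcal E(K)\int g^2 .$$

*Proof.* For $0\le u\le1$ put $T=g(uY+x)Kg(uY+x)$ and $a_i=(\log g_i)'(uY_i+x_i)$. In an eigenbasis of $T$, with eigenvalues $t_k$,
$$\partial_u\operatorname{tr}\phi(T)-\sum_i\partial_{x_i}\operatorname{tr}\big(Y_i\phi(T)\big)=\sum_{i,k,l}(Y_i)_{lk}(a_i)_{kl}\,\Xi(t_k,t_l),$$
where
$$\Xi(t,t')=t\phi'(t)+t'\phi'(t')-(t+t')\frac{\phi(t)-\phi(t')}{t-t'}.$$
This function is symmetric and vanishes on the diagonal, and $|\Xi|\le\Lambda^C(t-t')^2$. So the right side is bounded by
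$$\Lambda^C\sum_i\|[T,Y_i]\|_2\|[T,a_i]\|_2\le\Lambda^C\sum_i\|g\,\partial_iK\,g\|_2^2.$$
Integrate over $x$, which removes the divergence term, and then over $u$. ∎

#### Perturbations outside the cut-off

If $K$ nearly annihilates the range of $Q$, a small multiple of $Q$ can be removed cheaply, even when its trace is large.

**Lemma 3.** *Let $K$ be Hermitian with $\|K^hQ\|_2^2\le\mathcal D_0(1+|h|^2)$ for all $h$. Let $F,\chi$ be real functions with $|\chi|_0\le\Lambda$ and $|\chi/F|_2\le\Lambda$. Let $\tilde Q=\int Q^hd\nu(h)$, where $\nu$ is a probability measure with $\int|h|^2d\nu\le\Lambda$. Let $0<\epsilon\le1/4\Lambda^2$. For every $\gamma$ there is a $\gamma'$ such that, for all $x$,*
$$n_-\big(F(\xi)-K-\epsilon\chi(\xi)\tilde Q\chi(\xi)-\gamma\big)\le n_-\big(F(\xi)-K-\gamma'\big),\qquad \operatorname{tr}\gamma'\le2\operatorname{tr}\gamma+\epsilon\Lambda^C\mathcal D_0 .$$

*Proof.* Put $H=F(\xi)-K$, $a=(\chi/F)(\xi)$, $U=1-\epsilon a\tilde Q\chi$ and $Z=\tilde Q^{1/2}aK$. With $v=\tilde Q^{1/2}\chi u$,
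$$\begin{aligned}\langle Uu,HUu\rangle&\le\langle u,Hu\rangle-(2\epsilon-\epsilon^2\Lambda^2)\|v\|^2+\epsilon\operatorname{Re}\langle Z(1+U)u,v\rangle\\&\le\langle u,Hu\rangle-\epsilon\|v\|^2+\tfrac\epsilon2\|Z(1+U)u\|^2 .\end{aligned}$$
By Cauchy–Schwarz,
$$Z^*Z\le\Lambda\iint KQ^{h+h'}K\;d|\widehat{\chi/F}|(h')\,d\nu(h).$$
The right side is independent of $x$ and has trace at most $\Lambda^C\mathcal D_0$.

The Neumann series shows that $U^{-1}$ has the form (F1) with mass at most $4/3$. Writing $u=U^{-1}(Uu)$ in the error terms, we get $H-\epsilon\chi\tilde Q\chi-\gamma\ge U^*(H-\gamma')U$ with $\gamma'$ as claimed. ∎

#### Shrinking the sphere

Put
$$\Phi(s)=\operatorname{vol}\{x\in\mathbb R^m:e^{|x|^2}<s\}.$$
Thus $\Phi(s)=\omega_m(\log s)^{m/2}$ for $s\ge1$, and $\Phi(s)=0$ otherwise.

**Lemma 4.** *Let $m$ be sufficiently large. Let $K$ be as in Lemma 3, with all jumps of length at most $1$. For $0<\eta\le1$ put*
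$$\mathcal R=\sum_j\|P\,\partial_jK\,P\|_1+\eta\mathcal D_0+\eta^{-1}\mathcal E(K).$$
*Then, for every $\gamma_0$,*
$$\int n_-\big(e^{|\xi|^2}-K-\gamma_0\big)dx-\operatorname{tr}\Phi(K)\lesssim\operatorname{tr}\gamma_0+\mathcal R .$$

*Proof.* Let $F_0(t)=e^{t^2}$ and $r_k=2^{-2^k}$. For $k\ge1$ and $r=r_k$ put
$$F_k(t)=F_0(t)+r^{-2}\,\alpha(t/r)\,\beta\big(r^2F_0(t)\big).$$
Here $\alpha$ is smooth, even and nondecreasing on $[0,\infty)$, with $\alpha=0$ on $[0,1]$ and $\alpha=1$ on $[2,\infty)$. The function $\beta$ is smooth, equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and has $-\frac12\le\beta'\le0$.

For $t>0$ we have $F_k'\ge F_0'/2$. For $|t|\ge2r_k$ we have $F_k\ge r_k^{-2}$, so $\int dt/F_k\lesssim r_k$. The functions $F_{k-1}$ and $F_k$ differ only where $r_k\le|t|\le M_k$, with $F_0(M_k)=4r_k^{-2}$.

We start from the product $\prod_jF_0(\xi_j)$. In round $k$ we replace $F_{k-1}$ by $F_k$ in each of the $m$ factors, first on one half-line and then on the other. So each round has $2m$ moves.

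*One move.* Consider a move on the positive half-line of the variable $\xi_j$. The negative half-line is treated by reflection. Let $F_{old}$ and $F_{new}$ be the factor before and after the move, and let $F^\circ$ be the product of the other factors.

Put $J=[r_k/2,M_k+1]$. Choose $\Lambda$-monotone functions $f_{old},f_{new}$ which

- equal $F_{old},F_{new}$ respectively on $J$,
- agree with each other outside $[r_k,M_k]$,
- are at least $1/2$ on $J+[-2,2]$.

Choose a smooth bump $\theta$ supported in $J$, equal to $\pi/2$ on $[r_k,M_k]$ and monotone on either side. Choose a smooth $\chi$ equal to $1$ on $J+[-1,1]$ and supported in $J+[-2,2]$.

These are one-dimensional constructions. Their supports and the finitely many derivatives we use are bounded by $\Lambda=r_k^{-C}$, with $C$ absolute.

A function of total variation at most $4$, whose $L^1$ norm and whose second derivative's $L^1$ norm are at most $\Lambda$, has Fourier transform bounded by $\min(\Lambda,4/|h|,\Lambda/h^2)$. Therefore $\cos\theta$ and the reciprocal of each factor of $F^\circ$ have $|\cdot|_0\lesssim\log\Lambda$. In particular $|1/F^\circ|_2\le\Lambda^C$.

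Let $O$ be the $2\times2$ rotation with first row $(\cos\theta,\sin\theta)$, evaluated at $\xi_j$. Checking the cases $\theta=0$, $\theta=\pi/2$ and $0<\theta<\pi/2$ gives the exact identity
$$O^*\begin{pmatrix}F_{old}&0\\0&f_{new}\end{pmatrix}O=\begin{pmatrix}F_{new}&0\\0&f_{old}\end{pmatrix}. \tag{4}$$

Conjugate $(F_{old}F^\circ-K-\gamma)\oplus(f_{new}F^\circ-K)$ by $O$, where $\gamma$ is the error carried from earlier moves. The rotated $\gamma$ is bounded above by
$$2\cos\theta\,\gamma\cos\theta\ \oplus\ 2\sin\theta\,\gamma\sin\theta .$$

The only other error is $E=O^*(K\oplus K)O-K\oplus K$. Since the jumps are at most $1$, we have $E=\chi(\xi_j)E\chi(\xi_j)$. By (F3) and (F2), $\pm E$ is bounded above on each block by
$$\Lambda^C\,\chi\int\Theta_\epsilon(\partial_jK)^h\,d\nu(h)\,\chi,$$
where $\nu$ is a probability measure with second moment at most $\Lambda^C$.

Take $\epsilon$ equal to $\eta$ times a sufficiently small negative power of $\Lambda$. Lemma 3 then removes the term containing $Q$ from both blocks, since $F_{new}$ and $f_{old}$ are at least $1/2$ on the support of $\chi$. Using (F1) for the other terms, we obtain for all $x$
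$$n_-(F_{old}F^\circ-K-\gamma)\le n_-(F_{new}F^\circ-K-\gamma')+n_-(f_{old}F^\circ-K-\gamma'')-n_-(f_{new}F^\circ-K), \tag{5}$$
where
$$\operatorname{tr}\gamma'\lesssim(\log\Lambda)^2\operatorname{tr}\gamma+\Lambda^C\mathcal R,\qquad \operatorname{tr}\gamma''\le\Lambda^C(\operatorname{tr}\gamma+\mathcal R). \tag{6}$$

Put $g=(F^\circ)^{-1/2}$. It depends only on the other $m-1$ variables $x'$, and $\int g^2dx'\lesssim r_{k-1}^{m-1}$. Multiply the last two matrices in (5) on both sides by $g$. Apply Lemma 1 in $x_j$, and then Lemma 2 in $x'$ with $\phi=f_{old}^{-1}-f_{new}^{-1}$. The integral of the difference of these two terms is at most
$$\int\operatorname{tr}\phi\big(g(x')^2K\big)dx'+\Lambda^Cr_{k-1}^{m-1}(\operatorname{tr}\gamma+\mathcal R). \tag{7}$$

*Summing the moves.* For a number $s$,
$$\int\phi\big(g(x')^2s\big)dx'=\operatorname{vol}\{F_{old}F^\circ<s\}-\operatorname{vol}\{F_{new}F^\circ<s\}.$$
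So the main terms in (7) telescope, and their partial sums are at most $\operatorname{tr}\Phi(K)$.

The factors $(\log\Lambda)^2$ in (6) accumulate through round $k$ to $\exp(O_m(k^2))$, which is $\lesssim r_k^{-1}$. Hence $\operatorname{tr}\gamma\lesssim r_k^{-C}(\operatorname{tr}\gamma_0+\mathcal R)$ throughout that round. Since $r_k=r_{k-1}^2$, the errors in (7) are summable once $m$ exceeds an absolute constant.

After round $k$, the remaining integral is at most $(\int dt/F_k)^m(\operatorname{tr}|K|+\operatorname{tr}\gamma)$, which tends to zero. ∎

#### Long jumps

We first treat two families which are monotone in transversal directions.

**Lemma 5.** *Let $x\in\mathbb R^2$, and let $Y$ be a commuting Hermitian pair. For $k=1,2$ let*
$$H_k=x_k+A_k+a_k(Y+x).$$
*Here $A_k$ is a matrix with $\operatorname{Im}A_k>0$, and $a_k$ is as in (F4) with $|\nabla a_k|\le1/4$. Put $\rho_k=-\operatorname{Im}H_k^{-1}$. Then, for every matrix $W$,*
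$$\int\operatorname{tr}(W^*\rho_1W\rho_2)\,dx\le\Lambda^C\|W\|_2^2 .$$

*Proof.* If $a_1=a_2=0$, then $\int\rho_k\,dx_k=\pi$ and the integral equals $\pi^2\|W\|_2^2$. It remains to estimate the change caused by the $a_k$ in the integrals of $\operatorname{tr}(W^*H_1^{-1}WH_2^{-1})$ and $\operatorname{tr}(W^*H_1^{-1}W(H_2^*)^{-1})$.

Replace $x$ by $x+iyv$, extending the $a_k$ by (F4). Use $v=(1,1)$ for the first expression and $v=(1,-1)$ for the second. The resulting inverses $R_k$ have norm at most $2/y$. Write $R_k^0$ for the corresponding inverses with $a_k=0$.

The change in the integrand is compactly supported in $x$ and vanishes for $y\ge1$. So it suffices to bound the $y$-derivative of its integral. This is obtained by replacing one factor $R_k$ by $-R_kw_k(Y+x,y)R_k$.

Let $\mathbf 1$ be the spectral projection onto $|Y+x|\le\Lambda$. Then $\mathbf 1R_k=(1-\mathbf 1R_k\tilde a_k)\mathbf 1R_k^0$. Since $R_k^0$ depends only on $x_k$,
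$$\int\|\mathbf 1R_ku\|^2dx\le\Lambda^Cy^{-2}\cdot2\Lambda\int\|R_k^0u\|^2dx_k\le\Lambda^Cy^{-3}\|u\|^2 .$$
The same holds for $R_k^*$. By Cauchy–Schwarz the derivative is at most $\Lambda^Cy^5y^{-3}y^{-1}\|W\|_2^2$, which is integrable on $(0,1)$. ∎

**Lemma 6.** *Let $m$ be sufficiently large and let $K$ be Hermitian. Suppose that $\Gamma>0$ satisfies, for each $j$,*
$$\pm\partial_jK\le\Gamma,\qquad\int\Gamma^{te_j}(1+t^2)^{-2}dt\lesssim\Gamma , \tag{8}$$
*where $e_j$ is the $j$-th coordinate vector. Put $H=e^{|\xi|^2}-K$ and $\rho=-\operatorname{Im}(H+i\Gamma)^{-1}$. If all jumps of a Hermitian matrix $W$ have length at least $p_0$, where $0<p_0\le1$, then*
$$\int\operatorname{tr}(\rho W\rho W)\,dx\lesssim p_0^{-(m-1)}\|W\|_2^2 .$$

*Proof.* **Localization.** Let $\chi$ be a real function of one $Y_j$, with support radius and $C^{10}$ norm at most $\Lambda^C$. Then $|\hat\chi(h)|\le\Lambda^C(1+|h|)^{-10}$. By (8), (F3) and Cauchy–Schwarz, the operators
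$$\Gamma^{1/2}\chi\Gamma^{-1/2},\qquad\Gamma^{-1/2}[K,\chi]\Gamma^{-1/2},\qquad\Gamma^{-1/2}[\Gamma,\chi]\Gamma^{-1/2}$$
have norm at most $\Lambda^C$. The same follows for a product of two such functions.

Suppose that $\hat H=\hat F(\xi)-K$, where $\hat F(\xi)\chi=e^{|\xi|^2}\chi$. Write $R=(H+i\Gamma)^{-1}$, and define $\hat R,\hat\rho$ from $\hat H$ in the same way. Then
$$R\chi=\chi\hat R-R\,[i\Gamma-K,\chi]\,\hat R,\qquad\|\Gamma^{1/2}R\Gamma^{1/2}\|\le1 .$$
Since $\rho=R^*\Gamma R$, we conclude that
$$\chi\rho\chi\le\Lambda^C\hat\rho . \tag{9}$$

**Decomposition.** For $k\ge k_0(m)$ put $\Lambda=2^k$, and divide $x$-space into dyadic cubes of side $s=\Lambda^{-6}$. Let $|\zeta\wedge\zeta'|$ denote the largest modulus of a $2\times2$ minor of $(\zeta,\zeta')$.

Call a pair $(e,e')$ *good* on a cube with centre $x^0$ if $\zeta=y_e+x^0$ and $\zeta'=y_{e'}+x^0$ satisfy
$$|\zeta|,|\zeta'|\le\Lambda,\qquad|\zeta\wedge\zeta'|\ge1/\Lambda .$$
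For each $x$, assign the entry $W_{ee'}$ to the first level $k$ at which its pair is good on the cube containing $x$. For almost every $x$ this gives $W=\sum_kW_k(x)$, with $W_k$ constant on the cubes of level $k$.

Fix such a cube. Sort the entries of $W_k$ by a coordinate plane $(i,j)$ in which the largest minor is attained, and by the squares of side $s$ in that plane which contain the projections of $\zeta$ and $\zeta'$. There are at most $\Lambda^C$ classes. Let $W'$ be one class, and let $z_1,z_2\in\mathbb R^2$ be the projections of one of its pairs.

Choose product cut-offs $\chi_1,\chi_2$ in $(Y_i,Y_j)$ with $W'=\chi_1W'\chi_2$. We arrange that, for $x$ in the cube, $(\xi_i,\xi_j)$ is within $5s$ of $z_l$ on the support of $\chi_l$. On that disc,
$$e^{|t|^2}=e^{|z_l|^2}\big(1+2z_l\cdot(t-z_l)+a_l(t)\big).$$
Cut off the Taylor remainder $a_l$ at radius $10s$, so that $|\nabla a_l|\le C\Lambda^2s$. Multiplying by $g^{-2}=\exp\sum_{i'\ne i,j}\xi_{i'}^2$ defines a function $\hat F_l$ to which (9) applies.

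Use $2z_1\cdot t$ and $2z_2\cdot t$ as coordinates in the plane. The inverse change of variables has norm at most $C\Lambda^2$. So in the new coordinates $|\nabla a_l|\le C\Lambda^4s\le1/4$.

Fix the other $m-2$ components of $x$. Then $e^{-|z_l|^2}g(\hat H_l+i\Gamma)g$ has the form required in Lemma 5. By (9) and that lemma, the integral of $\|\rho^{1/2}W'\rho^{1/2}\|_2^2$ over the square is at most
$$\Lambda^Ce^{-|z_1|^2-|z_2|^2}\|gW'g\|_2^2 .$$
The square has area $s^2$, and $\Lambda s\le1$. Summing over classes and cubes therefore gives
$$\int\|\rho^{1/2}W_k\rho^{1/2}\|_2^2\,dx\le\Lambda^C\int\sum_{e,e'}|W_k(x)_{ee'}|^2\,e^{-|y_e+x|^2-|y_{e'}+x|^2}dx. \tag{10}$$

**Summation.** Let $k>k_0$. A pair assigned to level $k$ was not good at level $k-1$. So there are two possibilities:

- one of $|y_e+x|$ and $|y_{e'}+x|$ is at least $\Lambda/4$;
- $|(y_e+x)\wedge p|\lesssim1/\Lambda$, where $p$ is the jump.

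In the second case $y_e+x$ lies within distance $\lesssim1/(p_0\Lambda)$ of a line through the origin. The Gaussian integral over these values of $x$ is $\lesssim(p_0\Lambda)^{-(m-1)}$ in both cases.

Thus (10) is at most $\Lambda^{C}(p_0\Lambda)^{-(m-1)}\|W\|_2^2$, and this also holds for $k=k_0$. The square roots of these bounds are summable when $m>C+1$. Minkowski's inequality finishes the proof. ∎

#### The counting estimate

From now on $m$ is large enough for Lemmas 4 and 6, and $m\ge14$. In particular $\Phi''$ is bounded.

**Proposition 7.** *For every $L\ge L_0(m)$, every Hermitian $K$ and every projection $P$,*
$$\int_{\mathbb R^m}n_-\big(e^{|Y+x|^2}-K\big)dx\le\operatorname{tr}\Phi(K)+\frac{C_m}{L}\,\mathcal D+C_{m,L}\,\mathcal E(K), \tag{11}$$
*where*
$$\mathcal D=\|KQ\|_2^2+\int_{\mathbb R^m}\|P(K^{Lh}-K)P\|_1\,(1+|h|)^{-m-3}dh .$$

*Proof.* Write $\mathcal E=\mathcal E(K)$. Let $\varrho$ be a real even Schwartz function whose Fourier multiplier equals $1$ for $|p|\le1/2$ and vanishes for $|p|\ge1$. Put
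$$\bar K=\int K^{Lh}\varrho(h)\,dh,\qquad W=K-\bar K .$$
The jumps of $\bar K$ are at most $1/L$, and those of $W$ are at least $1/2L$.

We have $\partial_j\bar K=-L^{-1}\int(K^{Lh}-K)\,\partial_j\varrho(h)\,dh$. Consequently
$$\|PWP\|_1\lesssim\mathcal D,\qquad\|P\,\partial_j\bar K\,P\|_1\lesssim\mathcal D/L,\qquad\|W\|_2^2\lesssim L^2\mathcal E,\qquad\mathcal E(\bar K)\lesssim\mathcal E .$$
Also $\|\bar K^hQ\|_2\le\|KQ\|_2+\|\bar K^h-K\|_2$. So $\bar K$ satisfies the hypothesis of Lemma 3 with $\mathcal D_0\lesssim\mathcal D+L^2\mathcal E$.

Let $\nu_1$ be the probability measure on $\mathbb R$ with density proportional to $(1+t^2)^{-2}$. It satisfies $\nu_1*\nu_1\le C\nu_1$. Let $\nu$ be the $m$-fold product of the equal mixture of $\nu_1$ and the point mass at $0$. Put
$$\Gamma=2^{m+1}\int\Big(\Theta_1(W)+\sum_j\Theta_1(\partial_j\bar K)\Big)^hd\nu(h)+\epsilon ,$$
where $\epsilon>0$ will tend to zero at the end. Then $\pm W\le\Gamma$, and (8) holds for $\bar K$. Moreover
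$$\Gamma=C_m\tilde Q+\gamma,\qquad\operatorname{tr}\gamma\lesssim\mathcal D+L^2\mathcal E+o_\epsilon(1).$$

Put $H=e^{|\xi|^2}-\bar K$, and let $\rho$ be as in Lemma 6. We claim that
$$n_-(H-W)\le n_-(H-3\Gamma/L)+4L^6\operatorname{tr}(\rho W\rho W). \tag{12}$$

To see this, let $A=\Gamma^{-1/2}H\Gamma^{-1/2}$ and $B=\Gamma^{-1/2}W\Gamma^{-1/2}$, so that $\|B\|\le1$. Let $\Pi$ be the spectral projection of $A$ for $[3/L,L]$. Since $\Gamma^{1/2}\rho\Gamma^{1/2}=(1+A^2)^{-1}$,
$$\|\Pi B\Pi\|_2^2\le4L^4\operatorname{tr}(\rho W\rho W).$$
So $\Pi B\Pi$ has at most $4L^6\operatorname{tr}(\rho W\rho W)$ eigenvalues above $1/L$.

Take $u_1$ in the range of $\Pi$ and orthogonal to those eigenvectors. Take $u_2$ in the spectral subspace $A>L$. On $u_1+u_2$ the form of $A-B$ is at least
$$\tfrac2L\|u_1\|^2-2\|u_1\|\|u_2\|+(L-1)\|u_2\|^2\ge0,$$
provided $L\ge2$. Counting codimensions proves (12).

Integrate (12). By Lemma 6, its last term contributes at most $C_{m,L}\mathcal E$. For large $L$, Lemma 3 with $\chi=1$ replaces $3\Gamma/L$ by a matrix $\gamma_0$ with $\operatorname{tr}\gamma_0\lesssim(\mathcal D+L^2\mathcal E)/L+o_\epsilon(1)$. Lemma 4 with $\eta=1/L$ then gives (11) with $\operatorname{tr}\Phi(\bar K)$ in place of $\operatorname{tr}\Phi(K)$.

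Finally, Taylor's formula for traces gives
$$\operatorname{tr}\Phi(\bar K)\le\operatorname{tr}\Phi(K)-\operatorname{tr}(\Phi'(K)W)+\tfrac12\|\Phi''\|_\infty\|W\|_2^2 .$$
Because $W$ has only long jumps,
$$|\operatorname{tr}(\Phi'(K)W)|\lesssim L^2\,\mathcal E(\Phi'(K))^{1/2}\,\mathcal E^{1/2}\lesssim L^2\mathcal E.$$
The last step uses that Lipschitz functions are Lipschitz for commutators in Hilbert–Schmidt norm. ∎

#### Choosing the coordinates at random

We can now prove the theorem.

**Reduction to matrices.** Replace $X$ by $\phi_k(X)$, where $\phi_k$ takes finitely many values, $|\phi_k(y)|\le|y|$ and $\phi_k(y)\to y$. Then $V$ lies in a finite-dimensional invariant subspace. The quadratic forms converge on $V$, and the measures $\mu$ converge weakly. By Fatou's lemma it suffices to treat commuting matrices. For these, $\mu$ puts mass $|P_{ee'}|^2$ at the jump of each pair $(e,e')$.

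Put $n=d-m$, assume $d\ge2m$, and scale so that $\ell^2=n/5$. With
$$\delta=\int\min(1,|p|^2)\,d\mu,$$
we have $\delta_\ell\le10\delta$.

Split $\mathbb R^d=\mathbb R^m\times\mathbb R^n$ orthogonally, and write $X=(Y,X'')$ and $p=(p',p'')$. Replace the centre by $-(x,\eta)$. Define
$$\kappa(t)=e^{-t}\quad(t\le0),\qquad\kappa(t)=(1-t/2)_+^2\quad(t\ge0).$$
For $a\ge0$ and all $t$,
$$a+t\ge1-e^{-a}\kappa(t).$$
For $t\le0$ this is the tangent line inequality. For $t\ge0$ it follows from $1-e^{-a}\kappa\le a+(1-\kappa)$.

Let $\kappa$ also denote the matrix $\kappa(|X''+\eta|^2-\ell^2)$. Put $b=\sqrt\kappa$ and $K=bPb$. Then $\mathcal N$ is at most the number of eigenvalues of $Pe^{-|\xi|^2}\kappa P$ above $1$. Exchanging the factors in this product gives
$$\mathcal N\le n_-\big(e^{|\xi|^2}-K\big). \tag{13}$$
We apply Proposition 7 for each $\eta$. We integrate with respect to $\sigma$, which is Lebesgue measure on $\mathbb R^n$ divided by $\omega_n\ell^n$.

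**Two integrals.** Under $\sigma$, the variable $t=|\eta|^2-\ell^2$ has density $\frac52(1+5t/n)_+^{n/2-1}$. This tends to $\frac52e^{5t/2}$ locally uniformly. For $n\ge20$ and $t\le2$ it is at most $Ce^{9t/4}$. Given $t\le2$, each coordinate of $\eta$ has mean square at most $1$.

A shift of $\eta$ by $p''$, taken along the first axis, changes $t$ to
$$t'=t+|p''|^2+2|p''|\eta_1 .$$
With absolute constants,
$$\int\big(|\kappa(t')-\kappa(t)|^2+|b(t')-b(t)|^2\big)d\sigma\le C\min(1,|p''|^2),\qquad\int\kappa(t)\kappa(t')\,d\sigma\le\frac{C}{1+|p''|^2}. \tag{14}$$

The first bound holds because $\kappa$, $b$ and their derivatives in $\eta_1$ are bounded in $L^2(\sigma)$. The second integral is, by symmetry, at most $\int_{t'<2}\kappa(t)^2d\sigma$. If $|p''|\ge4$ and $t'<2$, then $|t|+2|\eta_1|\ge|p''|/2$, and Chebyshev's inequality applies.

Write $\delta''=\int\min(1,|p''|^2)\,d\mu\le\delta$.

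**The errors.** By (14),
$$\int\mathcal E(K)\,d\sigma\le C\int\frac{|p'|^2}{1+|p''|^2}\,d\mu .$$
Next, $KQ=b[P,b]Q$. Comparing entries gives $\|KQ\|_2\le\|[\kappa,P]\|_2$.

Also $P(K^h-K)P=Pb(Q-Q^h)bP$ is a difference of two positive matrices. Hence
$$\|P(K^h-K)P\|_1\le\|QbP\|_2^2+\|Q^hbP\|_2^2\le3\|[b,P]\|_2^2+2\|(P-P^h)b\|_2^2 .$$
It follows that
$$\int\mathcal D\,d\sigma\lesssim\delta+\int\min(1,L^2|p'|^2)\,d\mu .$$

Now choose the splitting uniformly at random. For $p\ne0$,
$$\mathbb E\,|p'|^2=\frac md|p|^2,\qquad\mathbb E\,\frac{|p'|^2}{|p''|^2}=\frac m{n-2}.$$
We also have $\dfrac{|p'|^2}{1+|p''|^2}\le\dfrac{|p'|^2}{|p''|^2}\min(1,|p|^2)$. So for $d\ge mL^2$,
$$\mathbb E\int\mathcal E(K)\,d\sigma\lesssim\delta/d,\qquad\mathbb E\int\mathcal D\,d\sigma\lesssim\delta,\qquad\mathbb E\,\delta''\ge\delta/2 . \tag{15}$$

**The gain.** The matrices $K$ and $P\kappa P$ have the same nonzero eigenvalues. For $s>0$ put
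$$G(s)=\operatorname{tr}P(\kappa-s)_+-\operatorname{tr}(P\kappa P-s)_+ .$$
Then
$$\operatorname{tr}P\Phi(\kappa)-\operatorname{tr}\Phi(K)=\int_0^\infty\Phi''(s)G(s)\,ds. \tag{16}$$

Let $\Pi\le P$ be the spectral projection of $P\kappa P$ above $s$. Since $\Pi$ and $P-\Pi$ are projections,
$$G(s)=\operatorname{tr}(P-\Pi)(\kappa-s)_++\operatorname{tr}\Pi(s-\kappa)_+\ \ge\ \frac12\sum_{e,e'}|P_{ee'}|^2\big(\min(\kappa_e-s,\ s-\kappa_{e'})\big)_+ . \tag{17}$$
In particular $G\ge0$. Also $\int_0^\infty G\,ds=\frac12\|Q\kappa P\|_2^2$. By (14), $\iint G\,ds\,d\sigma\le C\delta''$, with $C$ absolute.

The function $\Phi$ is not convex, so we must compare the two signs in (16). Put $j=m/2$ and $l=\log s$. For $s>1$,
$$\Phi''(s)=\omega_m\,j\,l^{j-2}(j-1-l)\,e^{-2l}.$$
Its negative part is at most $\omega_mj^{j-1}e^{2-2j}$. So the negative contribution to the $\sigma$-integral of (16) has modulus at most
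$$C\,\omega_m\,j^{j-1}e^{-2j}\,\delta''. \tag{18}$$

For the positive part, put $l_0=2j/5$. On $l_0\le l\le l_0+2$ we have $\Phi''\ge\omega_mj\,l_0^{j-2}e^{-2l_0-4}$.

Fix a pair $(e,e')$, and shift $\eta$ so that $\kappa_e=\kappa(t)$ and $\kappa_{e'}=\kappa(t')$. Restrict to
$$-l_0-2\le t\le-l_0-1,\qquad\eta_1\ge1/10 .$$
For $n$ large in terms of $m$, this set has $\sigma$-measure at least $ce^{-5l_0/2}$, with $c$ absolute. On it $t'\ge t+|p''|/5$. So the integral of the minimum in (17) over $e^{l_0}\le s\le e^{l_0+2}$ is at least $ce^{2l_0}\min(1,|p''|^2)$. The positive contribution is therefore at least
$$c\,\omega_m\,j\,(2j/5)^{j-2}e^{-j}\,\delta''. \tag{19}$$

The ratio of (18) to (19) is at most $C(5/2e)^j$, which tends to zero because $5/2<e$. We now fix $m$ so that this ratio is below $1/2$. Then
$$\int\operatorname{tr}\Phi(K)\,d\sigma\le N\int\Phi(\kappa(t))\,d\sigma-c_m\delta'' ,\qquad c_m>0. \tag{20}$$

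**Conclusion.** Directly from the definitions,
$$\int\Phi(\kappa(t))\,d\sigma=\frac{\omega_d\ell^d}{\omega_n\ell^n}=\int_{\mathbb R^m}\Big(1-\frac{5|x|^2}n\Big)_+^{n/2}dx\lesssim1 .$$
The integral of $\mathcal N$ does not depend on the splitting. Combining (11), (13), (15) and (20),
$$\frac1{\omega_n\ell^n}\Big(\int_{\mathbb R^d}\mathcal N\,dx-N\omega_d\ell^d\Big)\le\Big(-\frac{c_m}2+\frac{C_m}L+\frac{C_{m,L}}d\Big)\delta .$$
Choose $L$ large, and then $d_0$ large. This proves (2). ∎

## 4 Resolution bounds the density of degrees of freedom

Throughout this section, $d=1$ or $d\ge d_0$. By (1) and (2), we then have $\int\mathcal N(x,\ell)\,dx\le N\omega_d\ell^d$. Letting $\ell$ decrease shows that this remains true if we count the $\Delta_j(x)\le\ell$.

### 4.1 Spatially varying cut-offs

**Corollary 8.** *Let $S\subset\mathbb R^d$ be measurable. Suppose that, for every $x\in S$, the space $V$ contains a field with mean position $x$ and standard deviation at most $\ell$. Then*
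$$\dim V\ge\frac{|S|}{\omega_d\ell^d}.$$
*If $\Delta_k(x)\le\ell$ throughout $S$, the lower bound is multiplied by $k$.*

This is immediate. Disjoint balls around sharp points show that the constant in the second statement cannot be improved. The uncertainty may vary arbitrarily with position, and the corollary applies to each of its sublevel sets.

### 4.2 Bandlimited fields

We allow the polarization of the field to depend on the wave vector.

**Corollary 9.** *Let $\Omega\subset\mathbb R^d$ be open with finite measure. For each $\mathbf k\in\Omega$ let $E(\mathbf k)\subset\mathbb C^R$ be a subspace of dimension at most $r$. Let $Z\subset C_c^\infty(\Omega;\mathbb C^R)$ be a finite-dimensional space of functions with $u(\mathbf k)\in E(\mathbf k)$. Suppose that $\int|\nabla u|^2<\lambda\int|u|^2$ for all nonzero $u\in Z$. Then*
$$\dim Z\le r\,(2\pi)^{-d}\omega_d\,|\Omega|\,\lambda^{d/2}.$$

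*Proof.* Let $\Omega_0\subset\Omega$ be a finite union of cubes containing all the supports. Place it in the interior of a cube of side $a$, regarded as a torus. Consider $\mathbb C^R$-valued functions on the grid of spacing $a/M$.

The characters of the grid are $e^{iy\cdot\mathbf k}$, where $y$ runs through the points of $(2\pi/a)\mathbb Z^d$ in a half-open cube $B$ of side $2\pi M/a$. Let $X$ multiply each character by $y$. Let $V$ consist of the grid functions which vanish outside $\Omega_0$ and take values in $E(\mathbf k)$. Then
$$\dim V\le r\,(|\Omega_0|+o(1))(M/a)^d .$$

Let $x\in B$ be at distance at least $\sqrt M$ from the boundary. For $u\in Z$, the samples of $e^{ix\cdot\mathbf k}u$ lie in $V$. By Parseval's identity and the rapid decay of $\hat u$, their mean square distance from $x$ tends to $\int|\nabla u|^2/\int|u|^2$, uniformly in $x$ and $u$. So $\mathcal N(x,\sqrt\lambda)\ge\dim Z$ for large $M$. Hence
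$$(1-o(1))\,(2\pi M/a)^d\dim Z\le\omega_d\lambda^{d/2}\dim V .$$
Let $M\to\infty$. ∎

For $r=R=1$, the min–max principle turns this into Pólya's inequality for the Dirichlet eigenvalues in these dimensions:
$$\lambda_k(\Omega)\ge4\pi^2\Big(\frac k{\omega_d|\Omega|}\Big)^{2/d}.$$
For $d=1$, $k=1$ and an interval of length $4\pi\omega_{max}$, it is the relation $\Delta T\ge1/4\omega_{max}$ of [1].

### 4.3 Removing a single degree of freedom

Let $y_1,\dots,y_M\in\mathbb R^d$ and $w_1,\dots,w_M>0$. Let $V\subset\mathbb C^M$ be the orthogonal complement of the vector $(\sqrt{w_i})$. By the inertia formula for a Schur complement, restricting the form $\operatorname{diag}(|x-y_i|^2-1)$ to $V$ loses one negative direction exactly where the sum below is negative, up to a null set. Therefore
$$\operatorname{vol}\Big\{x:\sum_i\frac{w_i}{|x-y_i|^2-1}<0\Big\}\ge\omega_d .$$
This is an inequality in the spirit of Boole's identity for sums of simple fractions. It has no bandlimited counterpart, since the removed field may be spread over any distance with any profile.

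## 5 Outlook

We have shown that, in dimension one and in all sufficiently high dimensions, no finite-dimensional cut-off resolves more volume per degree of freedom than a set of sharp points. In high dimensions, every departure from sharpness has a definite cost.

The size of $d$ enters where $m$ random coordinates are chosen out of $d$: they see only a fraction $m/d$ of each squared jump. Our constants are far from optimal, and the argument says nothing about $2\le d<d_0$.

It is natural to ask whether $\int\mathcal N(x,\ell)\,dx\le N\omega_d\ell^d$ holds in every dimension. By the proof of Corollary 9, this would give the full Dirichlet Pólya conjecture. The plane is likely to be the most delicate case, since sharp points and the lowest Landau level are equally efficient there.

We have also assumed that the coordinates commute before the cut-off is imposed. For matrix models, in which they do not, the magnetic examples of [8] suggest that the best constant is different.

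## References

[1] A. Kempf, *Black holes, bandwidths and Beethoven*, gr-qc/9907084.

[2] R. T. W. Martin and A. Kempf, *Quantum uncertainty and the spectra of symmetric operators*, arXiv:1508.05735; *Function spaces obeying a time-varying bandlimit*, arXiv:1710.05055.

[3] G. Pólya, *On the eigenvalues of vibrating membranes*, Proc. London Math. Soc. (3) 11 (1961), 419–433.

[4] N. Filonov, M. Levitin, I. Polterovich and D. A. Sher, *Pólya's conjecture for Euclidean balls*, Invent. Math. 234 (2023), 129–169.

[5] Q. Tang and Z. Wang, *Strict Dirichlet Pólya inequality for simply connected planar domains*, arXiv:2610.13139.

[6] R. Speciel, *Planar Dirichlet eigenvalue bounds from a trace identity*, arXiv:2610.05636.

[7] F. A. Berezin, *Covariant and contravariant symbols of operators*, Izv. Akad. Nauk SSSR Ser. Mat. 36 (1972); P. Li and S.-T. Yau, *On the Schrödinger equation and the eigenvalue problem*, Comm. Math. Phys. 88 (1983), 309–318.

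[8] R. L. Frank, M. Loss and T. Weidl, *Pólya's conjecture in the presence of a constant magnetic field*, arXiv:0710.1078.

[9] A. Laptev, *Dirichlet and Neumann eigenvalue problems on domains in Euclidean spaces*, J. Funct. Anal. 151 (1997); A. Laptev and T. Weidl, *Sharp Lieb–Thirring inequalities in high dimensions*, math-ph/9903007.

[10] A. Laptev and Yu. Safarov, *Szegő type limit theorems*, J. Funct. Anal. 138 (1996).

[11] B. Helffer and J. Sjöstrand, *Équation de Schrödinger avec champ magnétique et équation de Harper*, Lecture Notes in Physics 345 (1989).

[12] M. Gromov and H. B. Lawson, *Positive scalar curvature and the Dirac operator on complete Riemannian manifolds*, Publ. Math. IHÉS 58 (1983).

[13] T. Tao, A. Vargas and L. Vega, *A bilinear approach to the restriction and Kakeya conjectures*, J. Amer. Math. Soc. 11 (1998).
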